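# A Dichotomy for Counting Clusters in Solution Spaces

Claude

*Autonomous unpublished manuscript*

This work determines when the solution clusters of a constraint satisfaction problem (CSP) can be counted efficiently. Join two solutions by an edge when exactly one variable distinguishes them; the connected components of the resulting graph are the clusters. Our question is, *for which kinds of constraints is the number of clusters computable in polynomial time?* We show that for every finite set of constraint relations on a finite domain, counting clusters is either in polynomial time or #P-hard, and that a decidable criterion separates the two cases.

The proof turns on an inclusion-exclusion expression, $Z_{(-1)}$, which Kroc, Sabharwal, and Selman (2008; 2010) introduced as an estimate of the number of clusters. We show that it is exact in all the easy cases. We also show that a single instance on which it errs makes the clusters of that kind of CSP hard to count, even approximately. These are worst-case statements, and they say nothing against the accuracy of $Z_{(-1)}$ on random instances.

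Kroc et al. proved that $Z_{(-1)}$ is exact for 2-SAT and for a class of 3-coloring instances, and they pointed out how little was understood about the complexity of cluster counting. They observed that solution counting reduces to it, because tying each variable to a duplicate isolates every solution. That reduction needs an equality constraint. Without one, the two problems can differ sharply. For example, independent sets are #P-hard to count, but they always form one cluster.

Solution counting is now fully classified (Dyer and Greenhill 2000; Bulatov 2013; Dyer and Richerby 2013), even with complex weights (Cai and Chen 2017). These classifications rely on summing over the values of the variables that two parts of an instance share. Cluster counts obey no such rule, since fixing a variable can break a cluster into pieces.

Work on clusters themselves has mostly concerned decision problems. Connectivity of the solution space is classified for Boolean constraints with constants (Gopalan et al. 2009; Schwerdtfeger 2014), and Kimura (2025) describes the partial results for larger domains. Dismantlability explains when solution spaces are always connected (Brightwell and Winkler 2000; Briceño et al. 2021). A Taylor polymorphism forces every cluster to be contractible (Meyer and Opršal 2024), and hence makes $Z_{(-1)}$ exact. We know of no published classification of the complexity of counting clusters. Ours does not assume that equality or constants are available.

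A **language** $\Gamma$ is a finite set of relations of positive arity on a finite nonempty domain $D$. A $\Gamma$-instance $I$ consists of variables and constraints $R(x_1,\ldots,x_k)$, with $R\in\Gamma$ and $x_1,\ldots,x_k$ distinct. To allow repeated variables, add to $\Gamma$ the finitely many relations obtained by identifying arguments. We write $\kappa(I)$ for the number of clusters. A **box** of $I$ is a product $\sigma=\prod_x\sigma_x$ of nonempty sets of values, one for each variable, all of whose points are solutions. Then

$$Z_{(-1)}(I):=\sum_{\text{boxes }\sigma}\ \prod_x(-1)^{|\sigma_x|-1}. \qquad (1)$$

Our criterion uses *sorted* languages. In these, each variable and each argument position of a relation has a sort, and each sort has its own nonempty domain. A **slot** is a relation together with one of its positions. A **context** of a value $a$ is a slot of its sort, together with values for the other positions that complete $a$ to a tuple of the relation. A value $b\ne a$ of the same sort **dominates** $a$ if every context of $a$ is a context of $b$.

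The **reduced language** $\Gamma^*$ is built in three steps.

1. Let the *lists* be the smallest family of nonempty subsets of $D$ that contains $D$ and has the following property. For $R\in\Gamma$ and lists $L_1,\ldots,L_k$, each nonempty coordinate projection of $R\cap(L_1\times\cdots\times L_k)$ is a list.
2. Form a language $\Gamma^+$ with one sort for each list $L$, whose domain is a copy of $L$. It has a separate relation $R\cap(L_1\times\cdots\times L_k)$ for each choice of $R\in\Gamma$ and lists for which this intersection projects onto every $L_i$.
3. While some value is dominated, delete it and all tuples containing it. Any order of deletions may be used.

The first two steps correspond to arc consistency. The third is the familiar removal of substitutable values (Freuder 1991), also known as folding.

We also need the condition that governs solution counting. Take a relation defined from a language by conjunction, equality and existential quantification. Split its coordinates into three nonempty groups $\vec x,\vec y,\vec z$, and let $M(\vec x,\vec y)$ count the completions $\vec z$. The language is **strongly balanced** (Dyer and Richerby 2013) if every such matrix, without its zero rows and columns, can be permuted into block diagonal form with blocks of rank one. For this purpose a sorted language is read as an ordinary language on the disjoint union of its domains.

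Our results are the following. Hardness refers to polynomial-time Turing reductions.

**Theorem 1.** *Let $\Gamma$ be a finite language on a finite domain.*

*(a) If $\Gamma^*$ is strongly balanced, then $\kappa=Z_{(-1)}$ on every $\Gamma$-instance, and this number is computable in polynomial time.*

*(b) Otherwise, computing $\kappa$ on $\Gamma$-instances is #P-hard, and so is computing $Z_{(-1)}$.*

*It is decidable, given $\Gamma$, which case holds.*

**Theorem 2.** *Let $\Gamma$ be a finite language on a finite domain, and suppose that $Z_{(-1)}(B)\ne\kappa(B)$ for some $\Gamma$-instance $B$. Then computing $\kappa$ on $\Gamma$-instances is #P-hard. Moreover, for every $\varepsilon>0$, it is NP-hard to approximate $\kappa$ within a factor $2^{n^{1-\varepsilon}}$ on satisfiable $\Gamma$-instances with $n$ variables.*

Thus, unless P = NP, the estimate $Z_{(-1)}$ is exact for every language whose cluster counts can be even crudely approximated in polynomial time.

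For graph homomorphisms the criterion is particularly simple. To *fold* a graph is to delete a vertex whose neighborhood is contained in that of another vertex.

**Corollary 3.** *Let $H$ be a finite undirected graph, possibly with loops. Remove its isolated vertices and fold for as long as possible. If each remaining component is a single looped vertex or a single edge without loops, then the clusters of $H$-colorings of a loopless input graph can be counted in polynomial time. Otherwise the problem is #P-hard.*

## Main Intuition Behind the Proofs

The hardness proof splits according to whether $Z_{(-1)}$ is always right. We never need to decide which alternative holds.

Suppose first that it is always right. Then the cluster count is a partition function, and linear algebra applies. The obstacle is that every variable carries a sign, and an instance has no way to omit it. The resulting cancellation is real: for independent sets, $Z_{(-1)}$ is identically 1. We show that once all systematic cancellation has been removed, some gadget has an invertible matrix. Chains of this gadget can then be extrapolated to length zero, which removes the signs.

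Suppose instead that $Z_{(-1)}$ errs on an instance $B$. The expression is an Euler characteristic, so some cluster of $B$ cannot be collapsed to a point. We treat whole solutions of $B$ as new values and look at a *smallest* connected gadget that can have two clusters when one of its vertices is fixed. Merging two vertices gives a smaller gadget, which has only one cluster. As a result, the gadget rewards two suitable vertices for taking different values. Many parallel copies, together with a gadget that freezes a vertex, make the cluster count imitate an antiferromagnetic spin system.

## Results Used from the Literature

We use three published results.

**Fact A** (Bulatov 2013; Dyer and Richerby 2013). For a strongly balanced finite language, solutions can be counted in polynomial time, with repeated variables allowed. For every other finite language this problem is #P-complete. Strong balance is decidable.

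A strongly balanced language is *rectangular*: two values that share a context in a slot have the same contexts in that slot. For unary relations this is trivial. For the others, apply the definition with $\vec x$ the given position, $\vec y$ the remaining positions, and $\vec z$ a duplicate of $\vec x$.

**Fact B** (a case of the theorem of Bulatov and Grohe 2005). Let $M$ be a symmetric matrix of nonnegative integers that has an invertible $2\times2$ principal submatrix with positive entries. Given a multigraph $G$, it is #P-hard to compute $\sum_g\prod_{uv\in E(G)}M(g(u),g(v))$, where $g$ ranges over all maps from $V(G)$ to the index set of $M$.

**Fact C** (Brewster et al. 2020, Lemma 3.16 of the arXiv version). Let $O$ be a nonempty ternary relation on a finite set. Suppose that $O$ has no constant tuple and that membership of a tuple depends only on the set of its entries. Then satisfiability of $O$-constraints, with repeated variables allowed, is NP-complete.

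## Reducing the Language and Solving the Easy Cases

Call a sorted language **subdirect** if each value has a context in every slot of its sort. Call an instance **saturated** if each variable occupies every slot of its sort in at least one constraint.

**Lemma 4.** *The language $\Gamma^*$ is subdirect, and the following can be done in polynomial time.*

*(a) Given a $\Gamma$-instance, either find that it has no solution or construct a $\Gamma^*$-instance with the same $\kappa$ and $Z_{(-1)}$.*

*(b) Given a saturated $\Gamma^*$-instance, construct a $\Gamma$-instance with the same $\kappa$ and $Z_{(-1)}$.*

*Proof.* The language $\Gamma^+$ is subdirect by construction. Consider the deletion of a value $a$ dominated by $b$. Replacing occurrences of $a$ by $b$, one at a time, takes tuples of a relation to tuples of that relation. So the deletion preserves subdirectness.

For the same reason, every solution $f$ is connected to the solution $\rho(f)$ in which each $a$ has been replaced by $b$. The map $\rho$ fixes solutions that avoid $a$, and it sends adjacent solutions to equal or adjacent ones. So the deletion preserves $\kappa$.

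Next, order the variables. In a box that uses $a$, let $x$ be the first variable with $a\in\sigma_x$. Adding $b$ to $\sigma_x$, or removing it if present, is a sign-reversing involution on such boxes. So the deletion preserves $Z_{(-1)}$. It therefore suffices to prove (a) and (b) for $\Gamma^+$.

For (a), start with the list $D$ at every variable. Repeatedly restrict a constraint to the current lists, and replace the lists of its variables by the projections. No solution is lost. Either a list becomes empty, or we reach a $\Gamma^+$-instance with the same solutions.

For (b), forget the sorts and replace each relation by the relation of $\Gamma$ it came from. We claim that, for every list $L$, each solution of this $\Gamma$-instance assigns a value in $L$ to every variable whose sort is a subset of $L$. The claim implies that the solution set has not changed.

We use induction on the stage at which $L$ was generated, the case $L=D$ being trivial. Let $L$ be the $i$th projection of $R\cap\prod_jL_j$, where the $L_j$ are earlier lists. Let $x$ be a variable of sort $L'\subseteq L$. Replacing $L_i$ by $L'$ in this intersection gives a relation of $\Gamma^+$ with sorts $L'_j\subseteq L_j$ and $L'_i=L'$. By saturation, $x$ is in position $i$ of a constraint with that relation. By induction, the variables of this constraint take values in $L_1,\ldots,L_k$. They satisfy $R$, so the value of $x$ lies in $L$. ∎

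**Lemma 5.** *For a strongly balanced sorted language, $\kappa=Z_{(-1)}$ on every instance, and $\kappa$ is computable in polynomial time.*

*Proof.* Discard unconstrained variables, which affect neither quantity. For each slot, consider the relation "$a$ and $b$ share a context in this slot". By rectangularity, it is an equivalence relation on the values occurring in the slot. Let $\theta_x$ be the intersection of these relations over the slots occupied by $x$.

In a solution $f$, the variable $x$ can be changed precisely to the other members of the $\theta_x$-class of $f(x)$. Such a change leaves all the classes as they were. The cluster of $f$ is therefore the product of the classes. The signs of the sub-boxes of any box add up to 1, so $\kappa=Z_{(-1)}$.

Let $P(f)$ be the product of the class sizes, so that $\kappa=\sum_f1/P(f)$. Attach $t$ new variables to each $x$ by constraints $\theta_x$. The new instance has $\sum_fP(f)^t$ solutions. The finitely many possible relations $\theta_x$ are definable in the language, so adding them preserves strong balance, and Fact A counts these solutions.

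Each $P(f)$ is a product of $n$ bounded positive integers, so it belongs to a known set of polynomial size. Solving a Vandermonde system gives the number of solutions with each value of $P$, and hence gives $\kappa$. ∎

## Hardness of the Inclusion-Exclusion Sum

We now give the values weights $w$. The weight of a solution is the product of the weights of its values. Two distinct values of one sort are **twins** if they have the same contexts.

**Lemma 6.** *There is a subdirect, twin-free sorted language $\mathbf E$, with the sorts and relation names of $\Gamma^*$ and with nonzero integer weights, that has the following properties.*

*(a) For every saturated $\Gamma^*$-instance, $Z_{(-1)}$ is the total weight of its solutions over $\mathbf E$.*

*(b) If $\Gamma^*$ is not strongly balanced, then neither is $\mathbf E$, taken without its weights.*

*Proof.* Start with the nonempty subsets $S$ of each domain of $\Gamma^*$ as values, with $w(S)=(-1)^{|S|-1}$. Put a tuple of sets in a relation when their product is contained in the original relation. Then (a) is just equation (1).

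Apply the following operations until none applies:

- delete a value of weight zero;
- delete a value that has no context in some slot of its sort;
- delete one of two twins, adding its weight to the other.

Each operation preserves the total weight on saturated instances. The result $\mathbf E$ is subdirect and twin-free, with nonzero weights.

No singleton is ever involved in an operation. Indeed, while all singletons are present, $\{a\}$ has a context in every slot, because $\Gamma^*$ is subdirect. If $S\ne\{a\}$, choose $b\in S\setminus\{a\}$. Since $b$ does not dominate $a$, some context of $\{a\}$ made of singletons is not a context of $S$. So $\{a\}$ has no twin, and its weight stays 1.

If only singletons remain, then $\mathbf E$ is $\Gamma^*$ and (b) holds. Otherwise take a surviving set $S$ with $|S|\ge2$, and $a\in S$. Every context of $S$ is a context of $\{a\}$. They are not twins, so in some slot $\{a\}$ has strictly more contexts. By subdirectness they also share a context in that slot. Hence $\mathbf E$ is not rectangular, and so not strongly balanced. ∎

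Let $X$ be an instance with two distinct *terminal* variables $y,z$ of the same sort. Let $A_X(c,d)$ be the sum, over its solutions over $\mathbf E$ with $y=c$ and $z=d$, of the product of the weights at the other variables.

**Lemma 7.** *For every sort $s$ there is a saturated instance $X$, with terminals of sort $s$, such that the matrix $A_X$ is invertible.*

The proof uses inclusion-exclusion in the manner of Lovász (1967), applied to a direct power as in the decidability proof of Dyer and Richerby (2013). For versions of Lovász's theorem with signed weights, see Cai and Govorov (2021) and Young (2022). The lemma is related to the contractors of Lovász and Szegedy (2009), but we need a single instance rather than a linear combination of instances.

*Proof.* Let $u=(u_1,\ldots,u_m)$ list the values of sort $s$. Let $\mathbf P=\mathbf E^m$ be the language whose values are $m$-tuples of values of a common sort. Its relations hold coordinatewise, and its weights are products.

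The language $\mathbf P$ is subdirect. It is also twin-free. For if $a_j\ne a'_j$, some context belongs to only one of them, say to $a_j$. By subdirectness it extends to a context of $a$, and this is not a context of $a'$.

Write $A^{\mathbf P}_X$ for the matrix of $X$ over $\mathbf P$. A solution over $\mathbf P$ is an $m$-tuple of solutions over $\mathbf E$, so

$$\det A_X=\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,A^{\mathbf P}_X(u,u^\pi),\qquad u^\pi=(u_{\pi(1)},\ldots,u_{\pi(m)}). \qquad (2)$$

Fix a saturated instance $B$ with a variable $x_0$ of sort $s$. One can take sufficiently many variables of every sort, with all possible constraints. For each variable $x$ of $B$ and each value $a$ of $\mathbf P$ of that sort, create a variable $(x,a)$. We say that it *lies over* $x$ and has *label* $a$. Put $y=(x_0,u)$, and create one more variable $z$ over $x_0$, also with label $u$.

A *candidate* is a constraint $R(v_1,\ldots,v_k)$ such that the $v_i$ lie over the respective variables of a constraint $R(x_1,\ldots,x_k)$ of $B$. It is *good* if its labels form a tuple of $R$ in $\mathbf P$, and *bad* otherwise. For a set $N$ of bad candidates, let $X_N$ consist of $N$ and all the good candidates. Each $X_N$ is saturated, because $B$ is saturated and $\mathbf P$ is subdirect.

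Call an assignment over $\mathbf P$ *faithful* if it satisfies every good candidate and violates every bad one. By inclusion-exclusion,

$$\sum_N(-1)^{|N|}A^{\mathbf P}_{X_N}(u,u')$$

is the total weight, terminals excluded, of the faithful assignments $f$ with $f(y)=u$ and $f(z)=u'$. We make two observations about such an $f$.

First, $a\mapsto f(x,a)$ is a bijection for every $x$. If $a\ne a'$, some context belongs to exactly one of them. The variable $x$ occupies the corresponding slot in $B$. This gives a good candidate and a bad one that differ only by exchanging $(x,a)$ and $(x,a')$, so $f(x,a)\ne f(x,a')$. Consequently all these assignments have the same weight,

$$\omega=w(u)^{-1}\prod_{(x,a)}w(a)\ne0 .$$

Second, $f(z)=f(y)$. Take any slot of sort $s$, any values for its other positions, and a constraint of $B$ with $x_0$ in that slot. By the first observation, $f$ takes those values at variables lying over the other variables of the constraint. Completing these variables by $y$ or by $z$ gives two candidates that are both good or both bad. So $f(y)$ and $f(z)$ have the same contexts, and they are equal because $\mathbf P$ is twin-free.

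Hence only the identity permutation survives when we sum (2) over $X=X_N$ with signs $(-1)^{|N|}$. Assigning each variable its label is faithful, so $\sum_N(-1)^{|N|}\det A_{X_N}$ is a positive integer multiple of $\omega$. Some $A_{X_N}$ is therefore invertible. ∎

**Proposition 8.** *If $\Gamma^*$ is not strongly balanced, then computing $Z_{(-1)}$ on $\Gamma$-instances is #P-hard.*

*Proof.* By Lemma 6(b) and Fact A, it is #P-hard to count the unweighted solutions of an instance $J$ over $\mathbf E$, with repeated variables allowed. Unconstrained variables contribute a known factor, and a variable used in two sorts makes the count zero. So we may assume that every variable occurs and has one sort. We use interpolation along chains, as in Dyer and Greenhill (2000).

For each sort $s$, let $X_s$ and $A_s$ be the instance and matrix of Lemma 7, and let $W_s$ be the diagonal matrix of weights. Replace a variable $x$ that has $d$ occurrences by variables $x^0,\ldots,x^d$, giving the $j$th occurrence to $x^j$. Join these variables in a cycle by $d+1$ *links*.

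For $t\ge1$, obtain $J_t$ by making each link of sort $s$ a chain of $t$ copies of $X_s$, glued terminal to terminal. Every variable lies in such a copy, so $J_t$ is saturated. By Lemma 4(b), an oracle for $Z_{(-1)}$ on $\Gamma$-instances gives us $Z_{(-1)}(J_t)$.

The matrix of a link is $(A_sW_s)^tW_s^{-1}$. Let $C$ be the invertible block diagonal matrix with blocks $A_sW_s$, and let $\ell$ be the number of links. By Lemma 6(a),

$$Z_{(-1)}(J_t)=Q(C^t),$$

where $Q$ is a homogeneous polynomial of degree $\ell$ in the entries of a matrix, and $Q$ does not depend on $t$.

In $Q(C^0)$, each link has matrix $W_s^{-1}$. This forces all the copies of a variable to agree, and the $d+1$ links cancel the $d+1$ weights. Thus $Q(C^0)$ is the number of solutions of $J$.

To find it, let $\mu(Y)$ be the vector of all monomials of degree $\ell$ in the entries of a matrix $Y$ of the same size as $C$. That size is fixed, so $\mu(Y)$ has polynomially many coordinates. In polynomial time we can compute the integer matrix $M$ with $\mu(CY)=M\mu(Y)$, and its characteristic polynomial $\sum_tc_t\xi^t$. Since $C$ is invertible, so is $M$, and hence $c_0\ne0$. The Cayley–Hamilton theorem gives $\sum_tc_tQ(C^t)=0$. This determines $Q(C^0)$ from polynomially many oracle answers. ∎

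## Hardness from a Single Error

This section proves Theorem 2. All simplicial complexes are finite, and faces are nonempty. A map between the vertex sets of two complexes is *simplicial* if it takes faces to faces. Two simplicial maps $f,g:\Sigma\to\Delta$ are **contiguous** if $f(F)\cup g(F)$ is a face for every face $F$ of $\Sigma$. Let $[\Sigma,\Delta]$ be the number of classes of the equivalence relation generated by contiguity.

A vertex $a$ of a complex is *dominated* by a vertex $b\ne a$ if $F\cup\{b\}$ is a face for every face $F\ni a$. Deleting such a vertex is a strong collapse in the sense of Barmak and Minian (2012). We include the short proofs of the properties we need.

**Lemma 9.** *Suppose that $Z_{(-1)}(B)\ne\kappa(B)$. Then there is a complex $\Delta$, with at least one edge and no dominated vertex, that has the following property. For every complex $\Sigma$ there is a satisfiable $\Gamma$-instance $I_\Sigma$, with $O(|V(\Sigma)|)$ variables, such that $\kappa(I_\Sigma)=[\Sigma,\Delta]$. If the faces of $\Sigma$ have bounded size, $I_\Sigma$ can be constructed in polynomial time.*

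*Proof.* The *hull* of a set of assignments is the smallest product set containing it. Let $\Delta_0$ have the solutions of $B$ as vertices, and as faces the sets whose hull is a box of $B$. Its connected components are the clusters of $B$.

We first show that the Euler characteristic $\chi(\Delta_0)=\sum_F(-1)^{|F|-1}$ equals $Z_{(-1)}(B)$. For a box $\sigma$, the faces with hull contained in $\sigma$ are all the nonempty subsets of $\sigma$, and their signs add up to 1. The signs of the sub-boxes of $\sigma$ also add up to 1. By induction on $\sigma$, the signs of the faces with hull exactly $\sigma$ add up to the sign of $\sigma$. Summing over $\sigma$ gives the equality.

The instance $I_\Sigma$ has a variable $(v,x)$ for each vertex $v$ of $\Sigma$ and variable $x$ of $B$. For each constraint $R(x_1,\ldots,x_k)$ of $B$, and all vertices $v_1,\ldots,v_k$ in a common face of $\Sigma$, not necessarily distinct, it has the constraint

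$$R\big((v_1,x_1),\ldots,(v_k,x_k)\big).$$

Its solutions are exactly the simplicial maps $\Sigma\to\Delta_0$.

If $f$ and $g$ are contiguous, every assignment that agrees with $f$ or $g$ at each variable is a solution. So $f$ and $g$ lie in one cluster. Conversely, let the solutions $f$ and $g$ differ only at $(v,x)$. For each face $F$, the hulls of $f(F)$ and $g(F)$ agree in all coordinates except possibly $x$. Their union is then the hull of $f(F)\cup g(F)$, so $f$ and $g$ are contiguous. Thus $\kappa(I_\Sigma)=[\Sigma,\Delta_0]$.

Now delete dominated vertices, one at a time, until none is left, and call the result $\Delta$. Consider the deletion of $a$, dominated by $b$. The faces containing $a$ cancel in pairs under adding or removing $b$, so $\chi$ is unchanged. The retraction $r$ sending $a$ to $b$ is simplicial and preserves contiguity, and $r\circ f$ is contiguous to $f$ for every simplicial $f$. So $[\Sigma,\cdot\,]$ is unchanged. Taking $\Sigma$ to be a point shows that the number of components is unchanged too.

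If $\Delta$ had no edge, its Euler characteristic would equal its number of components, giving $Z_{(-1)}(B)=\kappa(B)$. So it has an edge. In particular $\Delta_0$ is nonempty, and a constant map satisfies $I_\Sigma$. ∎

Fix this $\Delta$, and let $q$ be its number of vertices. A **gadget** is a complex $X$ with some distinguished vertices, its terminals. Fix values $\vec c$ for the terminals, and consider the simplicial maps $X\to\Delta$ that take these values. Contiguity steps among these maps divide them into *relative classes*. We write $X(\vec c)$ for the number of relative classes.

**Lemma 10.** *There is a gadget $\Pi$ with one terminal, the **lock**, with the following property. For every vertex $a$ of $\Delta$, some simplicial map $\pi_a:\Pi\to\Delta$ sends the terminal to $a$ and is contiguous to no other simplicial map.*

*Proof.* The vertices of $\Pi$ are the tuples $y=(y_a)_{a\in V(\Delta)}$ of vertices of $\Delta$. A set of tuples is a face if all its coordinate projections are faces. The terminal is the tuple with $y_a=a$ for all $a$, and $\pi_a$ is the projection to coordinate $a$.

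Let $f$ be contiguous to $\pi_a$, let $y$ be a vertex, and let $F$ be a face of $\Delta$ containing $y_a$. Letting coordinate $a$ of $y$ range over $F$ gives a face of $\Pi$ that contains $y$. Hence $F\cup\{f(y)\}$ is a face. This holds for every such $F$, and $y_a$ is not dominated, so $f(y)=y_a$. ∎

**Lemma 11.** *There is a gadget $K$ with two terminals such that $K(c,d)=K(d,c)$ and $K(c,c)=1$ for all $c,d$, while $K(a,b)\ge2$ for some $a,b$.*

*Proof.* Consider the connected gadgets with one terminal that have at least two relative classes for some terminal value. Such gadgets exist. Take a component of $\Delta$ that contains an edge, with any terminal. Its inclusion into $\Delta$ is contiguous to no other map, since no vertex is dominated. So the inclusion is not in the class of a constant map.

Choose such a gadget $X$, with terminal $z$, that has as few vertices as possible. There are a vertex $a$ and a simplicial map $f$ with $f(z)=a$ that is not in the relative class of the constant map $a$. Since $X$ is connected and $f$ is not constant, some edge leaves $f^{-1}(a)$. So there is a vertex $z'$ with $f(z')=b\ne a$ such that $\{a,b\}$ is a face. Let $X'$ be the same complex with the two terminals $z,z'$.

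Maps with $z,z'\mapsto c$ are the same as maps from the complex obtained by merging $z$ and $z'$, with the merged vertex sent to $c$. This correspondence respects contiguity. The merged complex is connected and smaller than $X$, and it admits the constant map. By minimality, $X'(c,c)=1$ for every $c$.

Let $g$ send $z'$ to $b$ and every other vertex to $a$. It is simplicial, has $g(z)=a$, and is contiguous to the constant map $a$. If $f$ and $g$ were in one relative class of $X'$, then $f$ would be in the relative class of that constant map in $X$. Hence $X'(a,b)\ge2$. Exchanging $a$ and $b$ in the definition of $g$ shows that $X'(b,a)\ge1$.

Finally, glue two copies of $X'$ at their terminals, in opposite orders. The result has $K(c,d)=X'(c,d)X'(d,c)$, as required. ∎

Suppose that $\Sigma$ is built from a vertex set $V$ by attaching copies of gadgets along their terminals, all other vertices being private to their copy. Being simplicial and being contiguous can both be checked copy by copy. So, for fixed values on $V$, the number of relative classes of $\Sigma$ is the product of the numbers for the copies.

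Call a relative class **locked** if every vertex of $V$ carries a copy of $\Pi$ that is mapped by one of the maps $\pi_a$. By Lemma 10, no contiguity step alters such a copy, so no step alters a value on $V$. A locked class is therefore a whole contiguity class. Also, every contiguity class is a union of relative classes. Counting over all values on $V$, we get

$$\#\{\text{locked classes}\}\ \le\ [\Sigma,\Delta]\ \le\ \#\{\text{relative classes}\}. \qquad (3)$$

*Proof of Theorem 2.* By Lemma 9, it suffices to work with $[\Sigma,\Delta]$ for complexes built from a fixed finite set of gadgets. Let $p=\max_c\Pi(c)$ and $\alpha=\max_{c,d}K(c,d)$. Note that $\Pi(c)\ge1$ for all $c$.

*Exact counting.* Fix $m$ with $2^m>p^2$. Let $Y$ consist of $m$ copies of $K$ on the same two terminals, with a lock on each terminal. Then

$$Y(c,d)=K(c,d)^m\,\Pi(c)\,\Pi(d).$$

Let $\lambda\ge2^m$ be the maximum of $Y$, and let $T$ be the set of pairs attaining it. If $(c,d)\in T$, then $(d,c)\in T$ by symmetry, and $K(c,d)\ge2$ by the choice of $m$.

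Define a symmetric matrix on $T$ by $M\big((c,d),(c',d')\big)=K(c,c')$. Its principal submatrix on $(c,d)$ and $(d,c)$ is

$$\begin{pmatrix}1&K(c,d)\\K(c,d)&1\end{pmatrix},$$

which has positive entries and is invertible. By Fact B, it is #P-hard to compute

$$\Phi(G)=\sum_{g:V(G)\to T}\ \prod_{uv\in E(G)}M(g(u),g(v)).$$

Let $G$ have $h$ vertices and $e$ edges. Build $\Sigma_t$ from two vertices $z_v,z'_v$ for each vertex $v$ of $G$. Attach $t$ copies of $Y$ to each pair $(z_v,z'_v)$, and one copy of $K$ to $(z_u,z_v)$ for each edge $uv$. Put $\delta=(1-1/\lambda)^t$.

The values that place every pair $(z_v,z'_v)$ in $T$ account for exactly $\lambda^{th}\Phi(G)$ relative classes. All other values together account for at most $q^{2h}\alpha^e\lambda^{th}\delta$, since $Y\le\lambda-1$ outside $T$.

For a pair in $T$, at least one of the $\lambda$ relative classes of $Y$ maps both locks by maps $\pi_a$. The fraction of choices in which none of the $t$ copies at a given pair does so is at most $\delta$. Hence at most a fraction $h\delta$ of the first group of classes fails to be locked. By (3),

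$$(1-h\delta)\,\Phi(G)\ \le\ \lambda^{-th}\,[\Sigma_t,\Delta]\ \le\ \Phi(G)+q^{2h}\alpha^e\delta .$$

Since $\Phi(G)\le q^{2h}\alpha^e$, a suitable $t=O(h+e)$ makes both errors smaller than $1/2$. Rounding then recovers the integer $\Phi(G)$.

*Approximate counting.* Consider the function

$$\tau(c_1,c_2,c_3)=K(c_1,c_2)\,K(c_2,c_3)\,K(c_3,c_1).$$

It is symmetric, it equals 1 on constant triples, and $\tau(c,c,d)=\tau(c,d,d)=K(c,d)^2$. So it depends only on the set of its arguments, and its maximum $\beta$ is at least 4. The relation $O$ of triples attaining the maximum satisfies the hypotheses of Fact C.

Take an instance of $O$-satisfiability with $h$ variables and $e$ constraints. Build $\Sigma$ from one vertex for each variable, with one lock on it. For each constraint, attach $t$ copies of $K$ to each of its three pairs of positions.

If the instance is satisfiable, a satisfying assignment gives $\beta^{te}$ locked classes, so $[\Sigma,\Delta]\ge\beta^{te}$. If it is not, every assignment has $\tau\le\beta-1$ on some constraint, and (3) gives

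$$[\Sigma,\Delta]\le(qp)^h\,\beta^{te}\,(1-1/\beta)^t .$$

The two bounds differ by a factor $2^{\Omega(t)-O(h)}$, while $I_\Sigma$ has $n=O(h+te)$ variables. We may assume $\varepsilon<1$. Take $t=(h+e)^k$ for a fixed integer $k>1/\varepsilon$. Then $h=o(t)$ and $n^{1-\varepsilon}=o(t)$. An approximation within a factor $2^{n^{1-\varepsilon}}$ therefore distinguishes the two cases on all sufficiently large inputs. ∎

## Completing the Classification

*Proof of Theorem 1.* Part (a) follows from Lemmas 4(a) and 5. On an instance without solutions, both quantities are zero.

Suppose that $\Gamma^*$ is not strongly balanced. Proposition 8 shows that $Z_{(-1)}$ is #P-hard. If $\kappa=Z_{(-1)}$ on all $\Gamma$-instances, then $\kappa$ is #P-hard as well. If the two differ on some instance, then $\kappa$ is #P-hard by Theorem 2.

Finally, $\Gamma^*$ is computable from $\Gamma$, and its strong balance is decidable by Fact A. ∎

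*Proof of Corollary 3.* We may assume that $H$ has an edge or a loop. The only lists are $V(H)$ and the set of non-isolated vertices. So, apart from a possible sort with no slots, $\Gamma^*$ is the edge relation of the folded graph $H^*$.

If this relation is rectangular, then two distinct neighbors of a vertex would have equal neighborhoods, and one could be folded away. So every vertex has exactly one neighbor, and every component is a looped vertex or a single edge. In all other cases Theorem 1(b) gives hardness.

If the components do have this form, then by Lemma 4(a) we may count clusters of $H^*$-colorings. Discard the isolated vertices of the input graph. Every coloring is then a cluster by itself, and the color of one vertex determines the colors of its whole component. The count is a product over components, and each factor is found by trying all colors at one vertex. ∎

Theorem 1 does not place the hard cases in #P. When $Z_{(-1)}$ is exact for a language, equation (1) writes $\kappa$ as a difference of two #P functions. So cluster counting can be harder than #P, under Turing reductions, only for languages covered by Theorem 2. We do not determine for which of them it is.
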